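# One Sketch for Every GROUP BY: The Cost of Distributed Outlier Detection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yan et al. (SIGMOD 2015) recover the outliers of a distributed aggregation query from a short linear sketch of each node's data, provided that all but $s$ entries of the result equal an unknown mode. Their sketch is built for one choice of GROUP BY attributes. We determine the cost of a single sketch that is sent before the attributes are chosen, for tables with $d$ attributes of $n\ge 4s$ values each.

Three standard guarantees, which all cost about the same for one query, now separate. For exact recovery we find the optimal number of linear measurements exactly; for fixed $s$ it is $\Theta(d^{\lfloor\log_2 2s\rfloor})$. For $\ell_1/\ell_1$ recovery with a constant factor of at least 20 and $2\le s\le d$, the cost is $(2d/s)^{\Theta(\sqrt s)}$. For $\ell_\infty/\ell_1$ recovery and $2\le s\le 2^d$, it is $2^{\Theta(\sqrt{d\log s})}$. The last two bounds ignore factors of $\log n$ and the word length. The upper bounds use deterministic linear sketches, with no claim on decoding time. Lower bounds of the same growth hold for arbitrary randomized one-round protocols with two or more nodes.

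## 1. INTRODUCTION

Log data is often spread over many data centers, and analysts study it through aggregates. In the search-quality application of Yan et al. [18], each record has a positive or negative score and attributes such as date, market and vertical. A query groups the records by some of the attributes, sums the scores, and asks for the groups furthest from the common value, the *mode*. If all but $s$ of the $N$ groups equal the mode, their algorithm needs $O(s^a\log N)$ measurements per node for a constant $a$, subject to two conjectures. Chen and Zhang [4] later obtained $O(s\log N)$ unconditionally, with error bounds for noisy data.

Both results fix the query first. Yet [18] reports more than 600 such jobs each day, and $d$ attributes admit $2^d-1$ groupings. It is therefore natural to ask for the same guarantee from one sketch that serves every grouping. We keep the score and the WHERE clause fixed, since arbitrary predicates could read the table one cell at a time.

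Three things make this difficult. 1) A grouped table can be sparse although the underlying table is not, so we cannot recover the underlying table and then group it. 2) A node's slice need not resemble the global data, so a node cannot tell which groupings will be sparse. 3) Scores are signed, and the permitted error depends only on deviations from the mode. This rules out sampling, which handles all groupings of nonnegative counts when the error is measured against their total [6].

Our starting point is that a measurement helps with a query only if it ignores every attribute outside that query. A measurement shared by many queries must thus involve few attributes. The cost is then governed by how well a table can hide from its low-order marginals, which is a question about polynomial approximation. We make this precise in both directions and obtain the following results, for attributes with $n\ge4s$ values.

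- **Exact recovery.** We give a formula for the optimal number of linear measurements, valid for all $d$ and $s$. No protocol, linear or not, has cost polynomial in $s$, $d$ and $\log n$. So the bound of [18] does not extend to all groupings.
- **Small total error.** For $2\le s\le d$, recovery within a large constant times the noise has cost $(2d/s)^{\Theta(\sqrt s)}$. Tolerating noise thus raises the exponent from $\log s$ to $\sqrt s$. Any constant factor below 2 costs $2^{\Omega(\sqrt d)}$, even for one outlier.
- **Small error at every key.** For $2\le s\le2^d$, the guarantee of [4] has cost $2^{\Theta(\sqrt{d\log s})}$. The same holds for plain $\ell_1$ point queries on signed data, whereas a sample of size independent of $d$ answers such a query on nonnegative counts [6].

The last two costs omit factors of $\log n$ and the word length.

Section 2 defines the problem and Section 3 describes the sketches. Section 4 states the theorems and analyzes the sketches. Section 5 proves the lower bounds for general protocols. Section 6 reviews related work, and Section 7 concludes.

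## 2. PRELIMINARIES

### 2.1 Outlier Detection for All Groupings

Logarithms are to base 2. Let $\Sigma=\{0,\dots,n-1\}$, where $n\ge4s$ throughout. Node $l$ of $L\ge2$ nodes holds a slice $x^{(l)}:\Sigma^d\to\mathbb R$, and the global table is $x=\sum_l x^{(l)}$. For $G\subseteq[d]$, the *marginal* $x_G:\Sigma^G\to\mathbb R$ is
$$x_G(a)=\sum_{\xi:\ \xi_G=a}x(\xi).$$
A query is a nonempty set $G$, and its result is $x_G$.

**Definition 1 (noise).** A table is *biased $s$-sparse* if it has the form $b\mathbf 1+z$, where $z$ has at most $s$ nonzero entries. We call $b$ the mode and the support of $z$ the outliers. $\mathrm{Err}(y)$ is the $\ell_1$ distance from $y$ to the nearest biased $s$-sparse table.

**Definition 2 (guarantees).** An answer $\hat y$ for the result $y$ meets

- the *exact* guarantee if $\hat y=y$ whenever $\mathrm{Err}(y)=0$;
- the *$\ell_1/\ell_1$ guarantee with factor $C$* if $\|\hat y-y\|_1\le C\,\mathrm{Err}(y)$;
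- the *$\ell_\infty/\ell_1$ guarantee* if $\|\hat y-y\|_\infty\le \mathrm{Err}(y)/s$.

A *linear sketch* is a fixed matrix $\Phi$ with a decoder that is given $\Phi x$ and $G$. It must meet the guarantee for all $x$ and $G$.

In a *$B$-bit protocol*, each node sends $B$ bits that depend arbitrarily on its slice and on public randomness. The aggregator then learns $G$. For each fixed input and query, it must succeed with probability at least $2/3$.

### 2.2 Tables with Vanishing Marginals

A table $w$ on $\Sigma^T$ is *pure* if $w_S=0$ for every $S\subsetneq T$.

A *down-set* is a subset of $\{0,1,2,\dots\}^j$ that is closed under decreasing coordinates. Its *interior* consists of the points with no zero coordinate. Let $m_j(r)$ be the largest size of the interior of a down-set with at most $r$ points. Then $m_j(r)\le r$, and $m_j(r)>0$ exactly when $r\ge2^j$.

Our hard inputs are supported on binary keys, which we identify with sets. The *moments* of a table $\psi$ on $\{0,1\}^g$ are
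$$\tilde\psi(T)=\sum_{\xi\supseteq T}\psi(\xi),\qquad\text{so that}\qquad \psi(\xi)=\sum_{T\supseteq\xi}(-1)^{|T\setminus\xi|}\tilde\psi(T).\tag{1}$$
Hence every assignment of integer moments defines an integer table. The moments of $\psi_G$ are the $\tilde\psi(T)$ with $T\subseteq G$. We say that $\psi$ has *order $t$* if $\tilde\psi(T)=0$ whenever $|T|<t$.

## 3. ALGORITHM

### 3.1 Distributed Compression

Each node sends $\Phi x^{(l)}$, and the aggregator adds these vectors to obtain $\Phi x$. As in [18], linearity allows updates and changes to the set of nodes. We use two matrices.

**Exact sketch.** Measure the total $x_\emptyset$. For each $T$ with $|T|=1$, take $2s$ independent Gaussian measurements of $x_T$. For each $T$ with $|T|\ge2$, take $m_{|T|}(2s)$ of them.

**Sampled sketch.** Draw $M$ rows independently. For each row, choose $T\subseteq[d]$ with probability $p_T=1/\big((d+1)\binom d{|T|}\big)$, and choose uniformly random functions $h_i:\Sigma\to\{\pm1\}$. The row is
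$$\chi(\xi)=\prod_{i\in T}h_i(\xi_i).$$
A measurement of an integer slice is at most $O(d\log n)$ bits longer than the slice's entries.

Randomness serves only to show that a good matrix exists. That matrix is then fixed.

### 3.2 Recovery

**Algorithm 1: Recovering one grouping**

**Input:** $\Phi$, the sketch $\Phi x$, a query $G$
1. Among all tables $x'$ with $\Phi x'=\Phi x$, choose one that minimizes $\mathrm{Err}(x'_G)$.
2. **Return** $x'_G$.

The minimum exists, because each choice of outlier positions gives a linear program.

## 4. THEORETICAL ANALYSIS

**THEOREM 1.** *For all $d,s\ge1$, the least number of rows in a linear sketch with the exact guarantee is*
$$M^*=1+2sd+\sum_{j=2}^{d}\binom dj\,m_j(2s).$$
*For every integer $1\le t\le\min(d,\log 2s)$, a protocol with this guarantee has $B\ge\frac1{32}\binom dt$. This holds even if it only has to name one outlier.*

For example, $M^*=2s+1$ when $d=1$, and $M^*=1+4d+\binom d2$ when $s=2$. Taking $s=d$ and $n=4d$ rules out any cost polynomial in $s$, $d$ and $\log n$.

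**THEOREM 2.** *Let $2\le s\le d$. Some linear sketch with $(2d/s)^{O(\sqrt s)}\log n$ rows has the $\ell_1/\ell_1$ guarantee with factor 20. For every constant $C\ge1$, a protocol with factor $C$ has*
$$B\ge\tfrac1{32}\,(2d/s)^{\sqrt{s/C}/10}.$$
*If $1\le C<2$, then for all $s\ge1$ and $d\ge 2$ it has $B\ge\frac1{32}2^{c\sqrt d}$, where $c>0$ depends only on $C$.*

**THEOREM 3.** *Let $d\ge2$ and $2\le s\le2^d$. Some linear sketch with $2^{O(\sqrt{d\log s})}\log n$ rows has the $\ell_\infty/\ell_1$ guarantee. A protocol with this guarantee has*
$$B\ge\tfrac1{32}\,2^{\sqrt{d\log s}/22}.$$
*On signed data, both bounds also hold for estimating a specified entry of $x_G$ within $\|x_G\|_1/(2s)$.*

All the bit lower bounds hold for slices whose entries are $O(d)$-bit integers. Except in the last sentence of Theorem 3, the entries may also be required to be nonnegative.

This section proves the statements about linear sketches.

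### 4.1 The Exact Number of Measurements

**Lemma 1.** *Let $r\le n$ and $Z\subseteq\Sigma^j$ with $|Z|\le r$. The pure tables supported on $Z$ form a space of dimension at most $m_j(r)$. Equality holds for some $Z$.*

*Proof.* This space is the orthogonal complement, in $\mathbb R^Z$, of the functions that ignore at least one attribute. List the monomials in $j$ variables in graded lexicographic order. Keep a monomial if its restriction to $Z$ is independent of the earlier ones. The kept monomials form a basis of $\mathbb R^Z$. Every multiple of a discarded monomial is discarded, so their exponents form a down-set of size $|Z|$. Those outside its interior ignore an attribute, which gives the upper bound.

For equality, let $Z$ be an optimal down-set. It lies in $\Sigma^j$ because $r\le n$. For each interior point $a$, the table $\bigotimes_i(\delta_{a_i}-\delta_0)$ is pure and supported on $Z$. Its support contains no other interior point, so these tables are independent. ∎

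**Sufficiency.** With probability one, $m$ Gaussian measurements are injective on each of finitely many given spaces of dimension at most $m$. Fix an exact sketch with this property for the spaces used below.

Suppose that $\Phi w=0$ and $w_G=\beta\mathbf1+z$, where $z$ has at most $2s$ nonzero entries. We must show that $w_G=0$.

For $i\in G$, the table $w_{\{i\}}$ sums to zero and is constant outside some set of $2s$ values. For each such set, these tables form a space of dimension $2s$. Hence $w_{\{i\}}=0$, and since $n>2s$, we get $\beta=0$.

If $z\ne0$, take a minimal $T\subseteq G$ with $z_T\ne0$. Then $|T|\ge2$, and $z_T$ is pure with at most $2s$ nonzero entries. By Lemma 1, the measurements on $T$ detect it. This contradicts $\Phi w=0$.

**Necessity.** Let $\Phi$ have the exact guarantee. Call a table *visible* if it is a nonzero difference of two biased $s$-sparse tables. If $w_G$ is visible for some query $G$, then $\Phi w\ne0$. Otherwise there would be tables $x$ and $x+w$ with the same sketch and different required answers.

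Choose a space $U_T$ of pure tables on each $\Sigma^T$:

- $U_\emptyset=\mathbb R$;
- for $|T|=1$, the tables that sum to zero and are constant outside a fixed set of $2s$ values;
- for $|T|\ge2$, an extremal space of Lemma 1 with $r=2s$.

The dimensions add up to $M^*$. For $T\ne\emptyset$, every nonzero member of $U_T$ is visible.

Take $u^T\in U_T$, not all zero, and put $w(\xi)=\sum_T n^{|T|-d}u^T(\xi_T)$. By purity, the term for $T$ contributes to $w_S$ only when $T\subseteq S$. Let $T$ be minimal with $u^T\neq0$.

If $T\ne\emptyset$, then $w_T=u^T$ is visible. If $T=\emptyset$, then $w_{\{1\}}=u^\emptyset\mathbf1/n+u^{\{1\}}$ has nonzero sum and is visible. In both cases $\Phi w\ne0$, so $\Phi$ has rank at least $M^*$. ∎

### 4.2 From Polynomials to Measurements

An *expansion* of a function $F$ on $\Sigma^G$ is a representation
$$F(\xi)=\sum_{T\subseteq G}\ \sum_{a\in\Sigma^T}c_{T,a}\,1[\xi_T=a].$$
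Its *degree* is the largest $|T|$ used, and its *cost* is $\max_T\binom d{|T|}\sum_a|c_{T,a}|$.

Cost is subadditive. Expansions of degrees $t,t'$ and costs $A,A'$ have a product of degree at most $t+t'$ and cost at most
$$3^{t+t'}AA'.\tag{2}$$
Indeed, a set $T$ can be written as $T_1\cup T_2$ in $3^{|T|}$ ways, and each way satisfies $\binom d{|T|}\le\binom d{|T_1|}\binom d{|T_2|}$.

**Lemma 2.** *Let $\mathcal P$ be a finite family of pairs $(G,F)$, where $F$ has an expansion on $\Sigma^G$ of cost at most $A$. Let $A\ge1$ and $0<\eta<1$. Some sampled sketch with $M=O\big(d^2A^2\eta^{-2}\log(|\mathcal P|n^d)\big)$ rows has the following property. If $\Phi v=0$, then for all $(G,F)\in\mathcal P$,*
$$|\langle F,v_G\rangle|\le\eta\,\|v_G\|_1.\tag{3}$$

*Proof.* Fix $(G,F)$. Give a random row the weight $W=p_T^{-1}\sum_ac_{T,a}\chi(a)$ if $T\subseteq G$, and the weight $W=0$ otherwise. Then $|W|\le(d+1)A$. Since $\mathbb E[\chi(a)\chi(\xi)\mid T]=1[\xi_T=a]$, we have $\mathbb E[W\chi(\xi)]=F(\xi_G)$.

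Let $F'$ be the average of $W\chi$ over the $M$ rows. By Hoeffding's inequality and a union bound, some choice of rows gives $\|F'-F\|_\infty\le\eta$ for every pair in $\mathcal P$. The function $F'$ lies in the row space of $\Phi$ and depends only on the attributes in $G$. Hence $\langle F',v_G\rangle=0$, and (3) follows. ∎

The right side of (3) involves $\|v_G\|_1$, which may be far smaller than $\|v\|_1$. This is why $F'$ must ignore the other attributes exactly.

We use two classical inequalities [7, Chapter 4]. If $p$ has degree $t$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le t^2$ on that interval (Markov). Also $|p(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^t$ for every complex $\zeta$ (Bernstein). Below, $\mathrm{dist}$ denotes Hamming distance.

**Lemma 3.** *Let $U\subseteq G$ with $|U|=u\ge1$, and let $c\in\Sigma^U$. Let $P$ be a polynomial of degree at most $t$ with $|P|\le1$ on $[0,u]$. Then $P(\mathrm{dist}(\xi_U,c))$ has an expansion of degree at most $t$ and cost at most $(7d/u)^t$.*

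*Proof.* Put $Q(v)=P(u-v)$. Newton's forward-difference formula gives
$$P(\mathrm{dist}(\xi_U,c))=\sum_{k\le\min(t,u)}\Delta^kQ(0)\sum_{T\subseteq U,\ |T|=k}1[\xi_T=c_T].$$
By Bernstein's inequality, $|Q|\le7^t$ at all complex points within distance $u$ of $[0,u]$. Cauchy's estimate then gives
$$|\Delta^kQ(0)|\le\max_{[0,u]}|Q^{(k)}|\le k!\,7^t/u^k.$$
Multiply by $\binom dk\le d^k/k!$. ∎

We also need the Fejér kernel. For integers $u,r\ge1$, let $D=\lceil\sqrt{2u/r}\,\rceil$ and define
$$\kappa_{u,r}(v)=\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^2,\qquad v=u\sin^2\theta .$$
This is a polynomial in $v$ of degree $D-1\le\sqrt{2u/r}$. It equals 1 at 0 and lies in $[0,1]$ on $[0,u]$. For $r\le v\le u$, it is at most $u/(D^2v)\le1/2$.

### 4.3 Removing the Mode

For each query $G$, fix an attribute $i\in G$. We always include in $\mathcal P$ the functions $H_V(\xi)=1-1[\xi_i\in V]$ with $|V|\le2s$. Their cost is at most $2sd$.

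Let $E=\mathrm{Err}(x_G)$, and let $w=x'_G-x_G$ be the error of Algorithm 1. Then (3) applies to $w$. Since $\mathrm{Err}(x'_G)\le E$, we can write
$$w=\beta\mathbf1+z+e,$$
where $\|e\|_1\le2E$ and $z$ is supported on a set $Z$ with $1\le|Z|\le2s$.

Take $V=\{a_i:a\in Z\}$. The function $H_V$ vanishes on $Z$ and equals 1 on at least half of the keys. By (3),
$$\tfrac12|\beta|\,n^{|G|}\le2E+\eta\|w\|_1.$$
It follows that
$$\sum_{a\notin Z}|w(a)|\le6E+2\eta\|w\|_1.\tag{4}$$
It remains to control $w$ on $Z$.

### 4.4 Error at Every Key

Set $\eta=1/(20s)$, $r=\lceil\log(1/\eta)\rceil$ and $u=|G|$. Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Following [14], for $1\le j\le\min(r,u)$ put
$$\tau_j(v)=\mathsf T_{D_j}\Big(1-\frac vj\Big(1-\cos\frac\pi{2D_j}\Big)\Big),\qquad D_j=\big\lceil2\sqrt{u/j}\,\big\rceil.$$
On $[0,u]$ the argument lies in $[0,1]$, so $|\tau_j|\le1$. Also $\tau_j(0)=1$ and $\tau_j(j)=0$.

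The polynomial $P=\kappa_{u,r}^{\,r}\prod_j\tau_j$ has degree at most $8\sqrt{ur}$ and is bounded by 1 on $[0,u]$. It satisfies $P(0)=1$ and $|P(j)|\le\eta$ for $j=1,\dots,u$.

Add to $\mathcal P$ the functions $F_a(\xi)=P(\mathrm{dist}(\xi,a))$, for all $G$ and all $a\in\Sigma^G$. Since $\sqrt u\log(7d/u)=O(\sqrt d)$, Lemma 3 bounds their cost by $2^{O(\sqrt{d\log s})}$. We also have $\log|\mathcal P|=O((d+s)\log n)$ and $s\le2^{\sqrt{d\log s}}$. So Lemma 2 gives the number of rows stated in Theorem 3.

The function $F_a$ is within $\eta$ of the indicator of $a$. Hence (3) gives
$$\|w\|_\infty\le2\eta\|w\|_1=\|w\|_1/(10s).$$
Together with (4), this yields $\|w\|_1\le0.3\|w\|_1+6E$. Thus $\|w\|_1\le9E$ and $\|w\|_\infty\le E/s$.

For the last sentence of Theorem 3, minimize $\|x'_G\|_1$ in Algorithm 1 instead. Then $\|w\|_1\le2\|x_G\|_1$, so $\|w\|_\infty\le\|x_G\|_1/(5s)$. ∎

### 4.5 Total Error

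For Theorem 2 it is enough to tell the keys of $Z$ apart from one another. This needs a much lower degree than isolating a key from all other keys. The next construction is a polynomial form of halving combined with quantum search [1, 10].

**Lemma 4.** *Let $2\le s\le d$ and $Z\subseteq\Sigma^G$ with $1\le|Z|\le2s$. There are functions $\rho_a\ge0$ on $\Sigma^G$, one for each $a\in Z$, with $\sum_a\rho_a\le1$ and $\rho_a(a)\ge7/8$. Each has an expansion of cost $(2d/s)^{O(\sqrt s)}$.*

*Proof.* We define $\rho^Z_a$ recursively. At depth $h=0,1,\dots$, the set $Z$ has at most $s_h=2s/2^h$ elements. If $|Z|=1$, put $\rho_a^Z=1$.

Otherwise choose a set $U\subseteq G$ of $u\le|Z|-1$ attributes on which the keys of $Z$ are distinct. It can be built greedily, since an attribute that separates two keys not yet distinguished increases the number of distinct restrictions. For $i\in U$, let $c_i$ be a most frequent value of attribute $i$ in $Z$. For $\alpha\ne c_i$, the set $Z_{i,\alpha}=\{a\in Z:a_i=\alpha\}$ has at most $|Z|/2$ elements.

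Put $q=h+4$ and $P_0=\kappa_{u,1}^{\,q}$. Let $P_1$ be the polynomial $(1-P_0(v))/v$, which is nonnegative on $[0,u]$. With $v=\mathrm{dist}(\xi_U,c)$, define
$$\rho^Z_a(\xi)=1[a_U=c]\,P_0(v)+\sum_{i\in U:\ a_i\ne c_i}1[\xi_i=a_i]\;P_1(v)\;\rho_a^{Z_{i,a_i}}(\xi).$$

*Values.* At most one key has $a_U=c$. By induction,
$$\sum_a\rho_a^Z(\xi)\le P_0(v)+vP_1(v)=1.$$
If $a_U=c$, then $\rho_a^Z(a)=1$. Otherwise $v\ge1$ at $\xi=a$, and
$$\rho_a^Z(a)\ge(1-2^{-q})\min_{i\in U:\,a_i\neq c_i}\rho_a^{Z_{i,a_i}}(a).$$
At depth zero this gives $\rho_a(a)\ge1-\sum_h2^{-h-4}\ge7/8$.

*Cost.* The factors $P_0(v)$ and $1[\xi_i=a_i]P_1(v)$ have degree at most $t_h=q\sqrt{2s_h}$. The functions at depth $h$ therefore have degree at most $\bar t_h=\sum_{k\ge h}t_k$.

The function $\sqrt u\log(16d/u)$ increases on $(0,2d]$. By Lemma 3, the cost of $P_0(v)$ is thus at most $\Gamma_h=(16d/s_h)^{t_h}$. Markov's inequality gives $P_1\le4q^2$ on $[0,u]$, so the cost of $P_1(v)$ is at most $4q^2\Gamma_h$. The indicator $1[\xi_i=a_i]$ has cost $d$.

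By (2), passing from depth $h+1$ to depth $h$ multiplies the cost bound by at most
$$2s\cdot d\cdot4q^2\cdot9^{\bar t_h}\,\Gamma_h .$$
We have $\sum_h(h+1)t_h=O(\sqrt s)$. Hence $\sum_h\bar t_h=O(\sqrt s)$ and $\sum_h\log\Gamma_h=O(\sqrt s\log(2d/s))$. There are at most $\log2s$ recursive levels, so the remaining factors add $O(\log s\cdot\log d)$ to the logarithm of the cost. This is also $O(\sqrt s\log(2d/s))$. ∎

Set $\eta=1/20$. Add to $\mathcal P$ the functions $F=\sum_{a\in Z}\sigma_a\rho_a$, for all $G$, all $Z$ and all signs $\sigma_a$. Then $\log|\mathcal P|=O(sd\log n)$, and Lemma 2 gives the number of rows stated in Theorem 2.

Choose $\sigma_a$ to be the sign of $w(a)$. We have $|F|\le1$ everywhere, and $\sigma_aF(a)\ge3/4$ for $a\in Z$. By (3) and (4),
$$\tfrac34\|w\|_1\le\tfrac74\sum_{a\notin Z}|w(a)|+\eta\|w\|_1\le10.5\,E+0.225\,\|w\|_1 .$$
Hence $\|w\|_1\le20E$. ∎

## 5. LOWER BOUNDS FOR ARBITRARY PROTOCOLS

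### 5.1 From Vanishing Moments to Communication

**Lemma 5.** *Let $1\le t\le g\le d$. Let $y^0,y^1$ be integer tables on $\{0,1\}^g$ whose difference $\psi=y^1-y^0$ has order $t$. Suppose that no answer is acceptable for both. Then every protocol has*
$$B\ \ge\ \frac1{32}\binom dt\Big/\binom gt\ \ge\ \frac1{32}\Big(\frac dg\Big)^t.$$

*Proof.* Let $K=12\cdot2^g\|\psi\|_1$. Node 1 holds a table $X$ on $\{0,1\}^d$ whose moments are independent and uniform on $\{1,\dots,K\}$. Independently choose a uniformly random query $G$ of size $g$, and identify it with $[g]$ in increasing order.

In case $\sigma\in\{0,1\}$, node 2 holds $Y=y^\sigma-X_G$, placed on the keys that are zero outside $G$. All other slices are zero, so the result of the query is $y^\sigma$.

Let $\omega$ be the public randomness and $\Pi$ the message of node 1. The aggregator's view is a function of $(\omega,G,\Pi,Y)$. By correctness, the laws of this tuple in the two cases have total variation distance at least $1/3$.

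List the subsets of $[d]$ by increasing size, and put
$$I_T=I\big(\Pi;\tilde X(T)\ \big|\ \omega,\ \text{all earlier moments}\big).$$
The chain rule gives $\sum_TI_T\le B$. Let $X_{\rm low}$ consist of all moments with $|T|<t$. Let $X_{\rm high}^G$ consist of those with $T\subseteq G$ and $|T|\ge t$.

The moments are independent, so conditioning on additional moments can only increase the information that $\Pi$ gives about $\tilde X(T)$. For each fixed $G$, the chain rule therefore gives
$$I\big(\Pi,\omega,X_{\rm low};X^G_{\rm high}\big)=I\big(\Pi;X^G_{\rm high}\mid\omega,X_{\rm low}\big)\le\sum_{T\subseteq G,\ |T|\ge t}I_T .$$
A set of size at least $t$ lies in $G$ with probability at most $p=\binom gt/\binom dt$. So the average of the right side over $G$ is at most $pB$.

Replace $X^G_{\rm high}$ by an independent copy when forming $Y$. By Pinsker's inequality and Jensen's inequality, this changes the law of the tuple by at most $\sqrt{pB/2}$ in each case.

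After the replacement, the low moments of $Y$ are the same in both cases, since $\psi$ has order $t$. Its high moments are independent of everything else, and uniform on two boxes that differ by the shift $\tilde\psi$. The two modified laws are therefore at distance at most $\sum_T|\tilde\psi(T)|/K\le1/12$.

We conclude that $1/3\le2\sqrt{pB/2}+1/12$, which gives $B\ge1/(32p)$. ∎

By (1), the entries used in this proof have magnitude at most $2^{O(d)}(\|y^0\|_1+\|y^1\|_1)$. Adding a large fixed constant to every entry of every slice makes the data nonnegative. It shifts each result by a known multiple of $\mathbf 1$, which does not affect the guarantees of Definition 2.

### 5.2 A Table That Hides an Outlier

The next table is a variant of Špalek's dual polynomial for OR [15].

**Lemma 6.** *For integers $R\ge2$ and $u\ge1$, there is a table $\phi$ on $\{0,1\}^u$ of order $\lfloor\sqrt{u/R}\rfloor+1$ with*
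$$\phi(0)=1,\qquad\sum_{|\xi|\ge2}|\phi(\xi)|\le\frac7R,\qquad\|\phi\|_1\le2+\frac{14}R .$$

*Proof.* Let $m=\lfloor\sqrt{u/R}\rfloor$ and $S=\{0,1\}\cup\{Rj^2:1\le j\le m\}$. For $\lambda\in S$, put
$$\mu(\lambda)=\prod_{\lambda'\in S\setminus\{\lambda\}}(\lambda-\lambda')^{-1}.$$
These are the divided-difference weights on $m+2$ points, so they annihilate every polynomial of degree at most $m$.

Define $\phi$ by spreading $\mu(\lambda)/\mu(0)$ evenly over the keys of weight $\lambda$. The fraction of these keys that contain $T$ is $\binom\lambda{|T|}/\binom u{|T|}$, a polynomial of degree $|T|$ in $\lambda$. Hence $\phi$ has order $m+1$.

We have $\prod_{0\le i\le m,\,i\ne j}|j^2-i^2|=(m-j)!\,(m+j)!/2$. Therefore
$$\frac{|\mu(Rj^2)|}{|\mu(0)|}=\frac{2\,(m!)^2}{(Rj^2-1)(m-j)!\,(m+j)!}\le\frac4{Rj^2}.$$
The sum over $j$ is at most $7/R$. The entries of $\phi$ add up to zero, so the keys of weight one carry absolute mass at most $1+7/R$. ∎

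Lemma 5 needs integer tables. Given a real table $\psi$ on $\{0,1\}^g$ and $\gamma>0$, multiply it by $\Lambda=\lceil3^g/\gamma\rceil$ and round every moment to the nearest integer. Zero moments stay zero. By (1), the new table divided by $\Lambda$ is within $\gamma$ of $\psi$ in $\ell_1$. All our guarantees are invariant under scaling, so we work in the original scale and call this *rounding within $\gamma$*. Every use below gives integers of $O(d)$ bits.

### 5.3 Completing the Proofs

**Theorem 1.** Take $g=t$. Let $y^0$ and $y^1$ be the indicators of the keys of odd and even weight. Each has mode zero and $2^{t-1}\le s$ outliers, and the two outlier sets are disjoint. Their difference $(-1)^{|\xi|}$ has order $t$. Apply Lemma 5. ∎

**Theorem 2.** Take $g=\lfloor s/2\rfloor$ and $R=\lceil28C\rceil$. Let $\psi$ be the table of Lemma 6 on $\{0,1\}^g$, rounded within $1/(4C)$. Let $-y^0$ be its part on the keys of weight at most one, and let $y^1$ be the rest.

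The table $y^0$ has at most $g+1\le s$ nonzero entries, so its only acceptable answer is $y^0$ itself. As an answer for $y^1$, this has error $\|\psi\|_1\ge3/4$, whereas
$$C\,\mathrm{Err}(y^1)\le C\|y^1\|_1\le1/2.$$
The order of $\psi$ is at least $\sqrt{g/R}\ge\sqrt{s/C}/10$, and $d/g\ge2d/s$. Lemma 5 gives the first lower bound.

For $C<2$, take $g=\lfloor d/2\rfloor$ and round the table of Lemma 6 within $\gamma$. Split it as
$$y^0=-\psi(0)\,\delta_0,\qquad y^1=\psi-\psi(0)\,\delta_0.\tag{5}$$
Again $y^0$ must be returned exactly. As an answer for $y^1$, it has error $\psi(0)+\|y^1\|_1$. Here $\psi(0)\ge1-\gamma$ and $\|y^1\|_1\le1+14/R+\gamma$. The error therefore exceeds $C\|y^1\|_1$ once $R$ and $1/\gamma$ are large constants depending on $C$. Lemma 5 gives $B\ge\frac1{32}2^{\sqrt{g/R}}$. ∎

**Theorem 3.** Let $k=\lceil(\log s)/4\rceil$. Then $k\le d/2$ and $2.5^k\le s+1/2$. Put $u=\lfloor d/(2k)\rfloor\ge d/(4k)$ and $g=ku\le d/2$.

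Take the $k$-th tensor power of the table of Lemma 6 with $R=28$. It equals 1 at the zero key and has $\ell_1$ norm at most $s+1/2$. Moments multiply under tensor products, so orders add. Its order is thus at least
$$k\sqrt{u/28}\ \ge\ \sqrt{kd/112}\ \ge\ \sqrt{d\log s}\,/22 .$$

Round it within $\gamma=1/(4s)$ to obtain $\psi$, and split $\psi$ as in (5). The only acceptable answer for $y^0$ is $y^0$. As an answer for $y^1$, it has error at least $1-\gamma$ at the zero key, while
$$\frac{\mathrm{Err}(y^1)}s\le\frac{s-1/2+\gamma}s<1-\gamma .$$
Lemma 5 gives the bound.

For the last sentence of the theorem, use $y^0=0$ and $y^1=\psi$, and ask for the entry at the zero key. The first table forces the answer 0. That answer is unacceptable for the second, because $\psi(0)>\|\psi\|_1/(2s)$. ∎

## 6. RELATED WORK

### 6.1 Sketches for One Query

Yan et al. [18] posed sparse recovery with an unknown mode as a distributed outlier problem. Chen and Zhang [4] introduced the noise measure of Definition 1. Their randomized sketches meet all three guarantees, for a suitable constant $C$, with $O(s\log N)$ rows. Nelson, Nguyen and Woodruff [12] study deterministic $\ell_1/\ell_1$ and $\ell_\infty/\ell_1$ sketches without a mode. Our analysis of Algorithm 1 follows the null-space method of Cohen, Dahmen and DeVore [5].

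### 6.2 Summaries for Many Projections

The closest work is that of Cormode, Dickens and Woodruff [6], who study queries on a set of columns revealed after the data. They prove $2^{\Omega(d)}$ lower bounds for several problems, including $\ell_p$ heavy hitters with $p>1$. They also show that $O(\varepsilon^{-2})$ sampled records answer an $\ell_1$ point query with error $\varepsilon$ times the total count. Their data has neither negative scores nor a mode. Theorem 3 shows that a guarantee allowing for either one puts the $\ell_1$ problem at the intermediate cost $2^{\Theta(\sqrt d)}$, for constant $s$. We know of no earlier solution for our guarantees that improves on one sketch per grouping.

Liberty et al. [11] prove lower bounds for itemset frequency sketches of nonnegative data. Basil John and Koch [2] build a system that reconstructs query results from a partially materialized data cube.

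### 6.3 Null Designs and Polynomials

Tables with vanishing low moments are known as null designs. Frankl and Pach [9] showed that a nonzero one of order $t$ has at least $2^t$ nonzero entries. This explains the exponent in Theorem 1, and Lemma 1 refines it by a standard-monomial argument. Recovering sparse distributions from small marginals is also central to population recovery [17].

The degree $\sqrt{u\log(1/\eta)}$ in Section 4.4 is due to Buhrman et al. [3], and the product of Chebyshev polynomials to Sherstov [14]. The degree $\sqrt s$ in Lemma 4 is familiar from quantum oracle identification [1, 10]. Thaler, Ullman and Vadhan [16] used polynomial approximation to release marginals privately. Degree bounds alone would only give sketches of size $d^{O(\text{degree})}$. The cost estimates and the sampling in Section 4.2 are what make our exponents tight.

Lemma 5 uses the chain-rule argument familiar from augmented indexing, a problem that also underlies sparse recovery lower bounds [8]. Turning a dual polynomial into a communication lower bound is the idea of the pattern matrix method [13], although our reduction is different.

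## 7. CONCLUSIONS

For small $s$, one sketch can serve all GROUP BY outlier queries with far fewer than $2^d$ measurements. It cannot keep the $s^a\log N$ cost of a single query, and neither randomization nor nonlinear encoding changes this in one round. The cost depends strongly on the guarantee: the hard tables hide from marginals of order about $\log s$ for exact recovery, $\sqrt s$ for constant-factor total error, and $\sqrt{d\log s}$ for small error at every key.

We have not determined the $\ell_1/\ell_1$ exponent for $s>d$, or the factor between 2 and 20 at which the cost for fixed $s$ becomes polynomial in $d$. Lemma 5 also needs two nodes. Whether a single node holding all the data can beat the bound of Theorem 3 with a nonlinear summary remains open.
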